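# The Black-Box Cost of Removing the IID Assumption in Quantum State Learning Is Θ(d·min{k, d}) at Constant Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fawzi, Kueng, Markham and Oufkir showed that an algorithm which learns a trace-norm-robust property from $k$ independent and identically distributed (i.i.d.) copies of a $d$-dimensional state can be converted into one for arbitrarily entangled inputs. Its prediction then concerns the conditional state of a randomly chosen test system. At constant precision and error probability, their conversion uses $O(k^3d^2\log d)$ systems. In the same model, and with no restriction on the algorithm's measurements, we reduce this to $O(d\min\{k,d\})$. We prove a matching lower bound for black-box conversions, which preprocess the input independently of the task and then call the algorithm once. The lower bound holds at sufficiently small constant precision and error, for $k$ and $d$ above an absolute constant. The upper bound rests on a de Finetti theorem in which the conditioning is done by weak collective measurements. As an application, estimating the purity of the test system to a fixed additive precision of at most $1/4$ takes $\Theta(d)$ systems.

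## 1 Introduction

Guarantees for quantum state learning are usually proved for a source that emits $\sigma^{\otimes k}$. A source that drifts, has memory or is run by an adversary need not behave in this way. One would therefore like a single procedure that makes every i.i.d. learning algorithm safe to use on such a source, and one would like to know its price.

Fawzi, Kueng, Markham and Oufkir [1] formulated this problem and gave such a procedure. At constant accuracy it needs $O(k^3d^2\log d)$ systems for a general algorithm, and $\tilde O(k^2\log d)$ for non-adaptive single-copy algorithms. They asked whether general algorithms face an information-theoretic limit.

This paper determines the price of black-box procedures at small constant precision and error: it is $\Theta(d\min\{k,d\})$ (Theorems 2.1 and 2.3). In particular, the number of systems can be taken linear in $k$ and in $d$ simultaneously, with no logarithm of either. The main tool is a new conditional de Finetti theorem (Theorem 2.2). We also show that the factor $d$ cannot be avoided even by procedures tailored to the task (Proposition 2.4).

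## 2 Results

We recall the model, state the reduction and its optimality, and then give an application. Throughout, $d\ge2$, $k\ge1$, $N\ge 2$, and logarithms are natural.

### 2.1 Evaluating a learning algorithm

We use the model of [1]. A task is a family of sets $\mathrm{SUCCESS}_\varepsilon$ of pairs $(p,\sigma)$, where $p$ is a prediction and $\sigma$ is a state on $\mathbb C^d$. As in [1], tasks are assumed to be *robust*:
$$(p,\sigma)\in \mathrm{SUCCESS}_\varepsilon,\quad \|\sigma-\xi\|_1\le\varepsilon'\quad\Longrightarrow\quad (p,\xi)\in\mathrm{SUCCESS}_{\varepsilon+\varepsilon'}.$$
An i.i.d. algorithm $\mathcal A$ is an arbitrary measurement on $k$ systems. Its error probability is
$$\delta_{\mathcal A}(k,\varepsilon)=\sup_\sigma\ \mathbb P_{p\sim\mathcal A(\sigma^{\otimes k})}\big[(p,\sigma)\notin\mathrm{SUCCESS}_\varepsilon\big].$$

In the non-i.i.d. setting the input is any state $\rho$ on $d$-dimensional systems $A_1\cdots A_N$. The systems are shuffled by a uniformly random permutation hidden from the learner, so we take $\rho$ to be permutation invariant. An algorithm $\mathcal B$ acts on $A_1\cdots A_{N-1}$ and returns a prediction $p$ and calibration data $c$. Let $\rho^{A_N}_{c,p}$ be the state of the test system $A_N$ conditioned on this output. The error probability is
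$$\delta_{\mathcal B}(N,\rho,\varepsilon)=\mathbb P_{(c,p)}\big[(p,\rho^{A_N}_{c,p})\notin\mathrm{SUCCESS}_\varepsilon\big].$$

A *black-box reduction* is a quantum instrument $\Gamma$ that maps $A_1\cdots A_{N-1}$ to a classical outcome $c$ and $k$ systems of dimension $d$. It may depend on $N,k,d,\varepsilon$, but not on $\rho$, the task or $\mathcal A$. It defines $\mathcal B=\mathcal A\circ\Gamma$ by running $\mathcal A$ on the $k$ output systems. The general conversion of [1] has this form.

### 2.2 Adapting a learning algorithm designed for i.i.d. inputs

**Theorem 2.1** (General algorithms). *Let $0<\varepsilon\le1$. There is a black-box reduction $\Gamma$ such that, for every robust task, every $k$-copy algorithm $\mathcal A$ and every input $\rho$, the algorithm $\mathcal B=\mathcal A\circ\Gamma$ satisfies*
$$\delta_{\mathcal B}(N,\rho,2\varepsilon)\le\delta_{\mathcal A}(k,\varepsilon)+135\sqrt{\frac{d\,\min\{k\log(11/\varepsilon),\,d\}}{N\varepsilon^2}}.$$

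The corresponding term in [1, Theorem 2.1] is $O\big(\sqrt{k^3d^2\log d/(N\varepsilon^2)}\big)$.

The second entry of the minimum comes from full tomography and uses known ideas. The new part is the first entry. It follows from the next theorem, in which
$$\mathcal N(Y)=\frac{Y+\eta\operatorname{Tr}[Y]\,I/d}{1+\eta}$$
is a depolarizing channel. It moves any single-system state by at most $2\eta$ in trace norm.

**Theorem 2.2** (De Finetti theorem under weak measurements). *Let $0<\eta\le1$, $\ell=\log(e/\eta)$ and $N\ge20kd\ell/\eta$. There is an instrument on $A_1\cdots A_{N-1}$ with finitely many outcomes $w$, depending only on $N,k,d,\eta$, with the following property. For every permutation invariant $\rho$ there are states $\sigma_w$ such that the post-measurement states $\rho_w$ satisfy*
$$\mathbb E_w\Big\|\mathcal N^{\otimes(k+1)}\big(\rho_w^{A_1\cdots A_kA_N}\big)-\sigma_w^{\otimes(k+1)}\Big\|_1\le30\sqrt{\frac{kd\ell}{N}}.$$

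The instrument weakly measures sums of one-body observables over all training systems, including those later handed to $\mathcal A$. The information gained by such a measurement grows like $N^2$, while the disturbance to one system does not grow with $N$. We stop at a random time, early enough that also measuring the test system would have made little difference. Progress is tracked by a relative entropy with its arguments in reverse order, which avoids the factor $\log d$ of the usual entropy argument.

The dependence on $k$ and $d$ cannot be improved within this class of reductions.

**Theorem 2.3** (Lower bound for black-box reductions). *There are absolute constants $c_0,\delta_0,K>0$ such that the following holds for $k,d\ge K$ and $0<\varepsilon\le1/100$. Suppose a black-box reduction satisfies $\delta_{\mathcal A\circ\Gamma}(N,\rho,2\varepsilon)\le\delta_{\mathcal A}(k,\varepsilon)+\delta_0$ for all robust tasks, all $\mathcal A$ and all $\rho$. Then $N\ge c_0\,d\min\{k,d\}$.*

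### 2.3 Application: purity and leading eigenvalues

The lower bounds in the next statement apply to all algorithms $\mathcal B$, black-box or not.

**Proposition 2.4.** *Fix an additive precision $0<\varepsilon\le1/4$, require error probability at most $1/3$ on all inputs, and let $d\ge4$.*

*(a) To estimate the purity of the test system, $\Theta(d)$ systems are necessary and sufficient.*

*(b) To estimate the sum of its $r$ largest eigenvalues, with $1\le r\le d/4$, more than $rd/4$ systems are necessary.*

In the i.i.d. setting, the $r$ largest eigenvalues can be estimated to $\ell_1$ error $\varepsilon$ from $O(r^2/\varepsilon^2)$ copies [16, Corollary 1.8]. So even task-specific conversions need $\Omega(d\min\{\sqrt k,d\})$ systems in the worst case, once $k$ exceeds a constant.

## 3 Discussion

### 3.1 Related work

**Learning without the i.i.d. assumption.** The closest work is [1], whose Theorem 2.1 is the best general reduction known to us. It conditions on single-copy measurements, using a de Finetti argument of Berta, Borderi, Fawzi and Scholz [2]. Our reduction needs collective operations. For non-adaptive single-copy algorithms with $k\ll d$, [1, Theorem 2.3] remains stronger. Zambrano [3] treats tomography and classical shadows for history-dependent sources, with the time-averaged state as the main target.

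**De Finetti theorems.** A $k$-body marginal of a permutation invariant state is within $O(kd^2/N)$ of a mixture of i.i.d. states [4]. Jeronimo, Wu and Xu improved this to $O(kd/N)$ [5]. Logarithmic dependence on $d$ is possible for restricted measurements [6], now including full LOCC [7]. The existence of a mixture does not give Theorem 2.1, because the prediction must describe the test system conditioned on data the learner can obtain. Indeed, the hard inputs in Proposition 2.4 are exact mixtures of i.i.d. states.

**Origins of the techniques.** Conditioning for a random length of time is standard [2, 6]. Doing so with weak observations is a quantum analogue of Eldan's stochastic localization [8]. Isotropic weak measurements were studied by Jackson and Caves [9]. The comparison with an experiment that also measures the test system is in the spirit of the link between gentleness and differential privacy [10]. The quadratic representation of relative entropy is of the type used by Lesniewski and Ruskai [11], and such representations are applied to conditional mutual information in [7].

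The tomographic step combines Hayashi's measurement [12] with the purification idea of [13, 14]. Rectangular Young diagrams were used for de Finetti lower bounds in [4]. Theorem 2.3 must in addition rule out arbitrary preprocessing.

### 3.2 Future directions

For conversions that may depend on the task, the worst-case cost for $k\le d$ lies between $d\sqrt k$ and $dk$, and we do not close this gap. We also make no claim that the dependence on $\varepsilon$ or on the error probability is optimal.

## 4 Methods

Section 4.1 collects estimates on relative entropy. Section 4.2 proves Theorem 2.2, and Section 4.3 deduces Theorem 2.1. Sections 4.4 and 4.5 prove Theorem 2.3 and Proposition 2.4.

### 4.1 Notation and preliminaries

Let $T_1,\dots,T_{d^2}$ be a Hermitian basis of the $d\times d$ matrices, orthonormal for $\langle X,Y\rangle=\operatorname{Tr}X^\dagger Y$. For an operator $Y$ on $B\otimes R$ with $B\cong\mathbb C^d$, let $T_a$ act on $B$, and put $Y_a=\operatorname{Tr}_B[T_aY]$ and $\mathcal E_B(Y)=I_B\otimes\operatorname{Tr}_BY$. Then
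$$\sum_aT_a^2=dI,\qquad Y=\sum_aT_a\otimes Y_a,\qquad \sum_aT_aYT_a=\mathcal E_B(Y).$$
If $Y\ge0$, averaging over the $d^2$ Weyl unitaries on $B$ shows that $Y\le d\,\mathcal E_B(Y)$.

A *pair* $\omega=(\alpha,\beta)$ consists of two Hermitian operators on the same space. Linear maps and inequalities apply to pairs componentwise. For a positive definite pair let
$$F(\omega)=\operatorname{Tr}\alpha(\log\alpha-\log\beta)-\operatorname{Tr}\alpha+\operatorname{Tr}\beta,$$
and define $F'$ and $H$ by
$$F(\omega+x\xi)=F(\omega)+xF'_\omega[\xi]+x^2H_\omega[\xi]+O(x^3).$$
The function $F$ is homogeneous of degree one and invariant under unitary conjugation.

For $s\in[0,1]$ put $\Delta_\omega=\alpha-\beta$ and $M_\omega Z=s\alpha Z+(1-s)Z\beta$. Both are linear in $\omega$. For $\omega>0$ write
$$\|X\|_\omega^2=\langle X,M_\omega X\rangle,\qquad \|X\|_{\omega,*}^2=\langle X,M_\omega^{-1}X\rangle,\qquad Q(\omega)=\|\Delta_\omega\|^2_{\omega,*},\qquad Z_\omega=M_\omega^{-1}\Delta_\omega .$$
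We suppress $s$ in this notation. We have
$$F(\omega)=\int_0^1(1-s)\,Q(\omega)\,ds.\tag{1}$$
For scalars this is Taylor's formula with integral remainder. In general, both sides are sums of the scalar expressions over the eigenvalues of $\alpha$ and $\beta$, weighted by the overlaps of the spectral projectors.

Define, again linearly in $\xi$,
$$L_Z(\xi)=2\operatorname{Re}\langle Z,\Delta_\xi\rangle-\langle Z,M_\xi Z\rangle,\qquad \operatorname{res}(\xi,Z)=\Delta_\xi-M_\xi Z.$$
Completing the square gives, for every $Z$,
$$Q(\omega)-L_Z(\omega)=\|Z_\omega-Z\|_\omega^2=\|\operatorname{res}(\omega,Z)\|_{\omega,*}^2.\tag{2}$$
Applying (2) to $\omega+x\xi$ with $Z=Z_\omega$ yields
$$F'_\omega[\xi]=\int_0^1(1-s)L_{Z_\omega}(\xi)\,ds,\qquad H_\omega[\xi]=\int_0^1(1-s)\|\operatorname{res}(\xi,Z_\omega)\|^2_{\omega,*}\,ds.\tag{3}$$
In particular, $H_\omega$ is a positive semidefinite quadratic form.

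**Lemma 4.1.** *Let $\omega=(\alpha,\beta)>0$.*

*(a) For Hermitian $T$,*
$$H_\omega[\{T,\omega\}]\le H_\omega\big[i[T,\omega]\big]=-F'_\omega\big[T\omega T-\tfrac12\{T^2,\omega\}\big].$$

*(b) Let $\gamma\ge0$ act on $B\otimes R$ with $\operatorname{Tr}_B\gamma>0$, and put $\mathcal Y_a(\gamma)=I\otimes\gamma_a-T_a\otimes\operatorname{Tr}_B\gamma$. Then*
$$\sum_a\mathcal Y_a(\gamma)\,\mathcal E_B(\gamma)^{-1}\,\mathcal Y_a(\gamma)\le2d\,\mathcal E_B(\gamma).$$

*(c) Suppose the pairs $\xi_a=(U_a,V_a)$ satisfy $\sum_aU_a\alpha^{-1}U_a\le\kappa\alpha$ and $\sum_aV_a\beta^{-1}V_a\le\kappa\beta$. Then $\sum_a\|M_{\xi_a}W\|^2_{\omega,*}\le\kappa\|W\|_\omega^2$ for all $W$.*

*Proof.* (a) The equality is the second-order term of $F(e^{ixT}\omega e^{-ixT})=F(\omega)$. For the inequality let $C=[T,Z_\omega]$. Substituting $\Delta_\omega=M_\omega Z_\omega$ gives
$$\operatorname{res}(\{T,\omega\},Z_\omega)=-s\alpha C+(1-s)C\beta,\qquad \operatorname{res}(i[T,\omega],Z_\omega)=i\big(s\alpha C+(1-s)C\beta\big).$$
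Left multiplication by $s\alpha$ and right multiplication by $(1-s)\beta$ are commuting positive operators with sum $M_\omega$. So the first residual is no larger than the second in the norm $\|\cdot\|_{\omega,*}$. Now use (3).

(b) Conjugating by $(\operatorname{Tr}_B\gamma)^{-1/2}$, we may assume $\operatorname{Tr}_B\gamma=I$, so that $0\le\gamma\le dI$. Then
$$\sum_a\mathcal Y_a(\gamma)^2=I\otimes\operatorname{Tr}_B[\gamma^2]-2\gamma+dI\le2dI.$$

(c) By Cauchy–Schwarz, for every $X$,
$$|\langle X,M_{\xi_a}W\rangle|^2\le\|X\|_\omega^2\Big(s\operatorname{Tr}W^\dagger U_a\alpha^{-1}U_aW+(1-s)\operatorname{Tr}WV_a\beta^{-1}V_aW^\dagger\Big).$$
Maximize over $\|X\|_\omega=1$ and sum over $a$. ∎

The next lemma concerns a noisy system $B$. One quantity $g$ controls both the loss in $F$ from discarding $B$ and the effect of perturbing $B$.

**Lemma 4.2.** *Let $\chi\ge0$ be a pair on $B\otimes R$ with $\nu=\operatorname{Tr}_B\chi>0$. Let $v>0$, $\mathcal D=\mathrm{id}+v\mathcal E_B$, $\omega=\mathcal D\chi$ and $g=\sum_aH_\nu[\chi_a]$. Then*
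$$F(\omega)-F(\operatorname{Tr}_B\omega)\le g/v.\tag{4}$$
*If moreover $v\le1/d$, then*
$$\sum_a\Big(H_\omega\big[\mathcal D(i[T_a,\chi])\big]+H_\omega\big[\mathcal D\{T_a,\chi\}\big]\Big)\le49g/v^2.\tag{5}$$

*Proof.* Fix $s$. Put $Z=I\otimes Z_\nu$, $W=Z_\omega-Z$, $e_a=\operatorname{res}(\chi_a,Z_\nu)$ and $g_s=\sum_a\|e_a\|^2_{\nu,*}$. By (3), $g=\int_0^1(1-s)g_s\,ds$. Since $\omega\ge vI\otimes\nu$, we have $M_\omega\ge vM_{I\otimes\nu}$.

The pair $\operatorname{Tr}_B\omega=(1+dv)\nu$ is a multiple of $\nu$, so $L_Z(\omega)=Q(\operatorname{Tr}_B\omega)$. Also $\operatorname{res}(\omega,Z)=\sum_aT_a\otimes e_a$. Hence (2) gives
$$G_s:=Q(\omega)-Q(\operatorname{Tr}_B\omega)=\|W\|_\omega^2=\Big\|\sum_aT_a\otimes e_a\Big\|^2_{\omega,*}\le g_s/v.$$
Integrating proves (4).

Now let $v\le1/d$. We have $\mathcal D(i[T_a,\chi])=i[T_a,\omega]$. By Lemma 4.1(a), the commutator terms of (5) sum to $F'_\omega[d\omega-\mathcal E_B\omega]$. The pair $\mathcal E_B\omega=(1+dv)I\otimes\nu$ satisfies $Z_{\mathcal E_B\omega}=Z$ and $Q(\mathcal E_B\omega)=dQ(\operatorname{Tr}_B\omega)$. So (2) gives
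$$L_{Z_\omega}(d\omega-\mathcal E_B\omega)=dG_s+\|W\|^2_{\mathcal E_B\omega}\le\Big(d+\frac{1+dv}{v}\Big)G_s\le\frac{3g_s}{v^2}.$$
Thus the commutator terms sum to at most $3g/v^2$. By Lemma 4.1(a), so does $\sum_aH_\omega[\{T_a,\omega\}]$.

Next, $\mathcal D\{T_a,\chi\}=\{T_a,\omega\}+2\xi_a$ with $\xi_a=v\,\mathcal Y_a(\chi)$, and
$$\operatorname{res}(\xi_a,Z_\omega)=vI\otimes e_a-M_{\xi_a}W.$$
By Lemma 4.1(b) and $\omega\ge v\,\mathcal E_B\chi$, Lemma 4.1(c) applies with $\kappa=2d$. Therefore
$$\sum_a\|\operatorname{res}(\xi_a,Z_\omega)\|^2_{\omega,*}\le2vd\,g_s+4dG_s\le5g_s/v^2,$$
where we used $v\le1/d\le1/2$. The anticommutator terms of (5) thus sum to at most $(2\cdot3+8\cdot5)g/v^2=46g/v^2$. ∎

### 4.2 De Finetti theorem under weak measurements

Put $v=\eta/d$, so that $\mathcal N=(\mathrm{id}+v\mathcal E)/(1+\eta)$. Put $\tau=13kd\ell/N$. The hypothesis of Theorem 2.2 gives
$$\tau\le\eta,\qquad N\ge20k/v\ge 2k.\tag{6}$$
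Let $n$ be a large integer, to be chosen as a function of $N,k,d,\eta$, and let $\theta=\sqrt{\tau d/n}$. We write $T_a^{(i)}$ for $T_a$ acting on $A_i$.

> **Algorithm 1 (calibration).** Let $J_a=\sum_{i=1}^{N-1}T_a^{(i)}$.
>
> 1. Draw $l$ uniformly from $\{0,\dots,n-1\}$.
> 2. Apply $l$ times the instrument with Kraus operators
> $$K_{a,\pm}=\frac{\cos(\theta J_a)\pm\sin(\theta J_a)}{\sqrt2\,d},\qquad a=1,\dots,d^2.$$
> 3. Return $w$, consisting of $l$ and the $l$ outcomes.

We take $\theta<\pi/(4N)$, so that all Kraus operators are invertible. For the analysis we also use the *ideal process*, in which $J_a$ is replaced by $\hat J_a=J_a+T_a^{(N)}$. The learner cannot run it, but it preserves permutation invariance. Let $p_w,\rho_w$ be the outcome probabilities and post-measurement states of Algorithm 1, and $\hat p_w,\hat\rho_w$ those of the ideal process.

**Lemma 4.3.** $\sum_w\|p_w\rho_w-\hat p_w\hat\rho_w\|_1\le2\sqrt\tau$.

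*Proof.* Fix $l$. Let $V_l,\hat V_l$ be the isometries that perform $l$ steps and record the outcomes coherently. Then $V_l^\dagger\hat V_l=\Lambda^l(I)$, where
$$\Lambda(X)=\sum_{a,\pm}K_{a,\pm}^\dagger X\hat K_{a,\pm}=V_1^\dagger(I\otimes X)\hat V_1$$
is a contraction in operator norm. Since $J_a$ commutes with $T_a^{(N)}$,
$$\Lambda(I)=d^{-2}\sum_a\cos(\theta T_a^{(N)}),\qquad 0\le I-\Lambda(I)\le\frac{\theta^2}{2d}I.$$
Telescoping gives $\|I-\Lambda^l(I)\|_\infty\le\tau/2$, so $\|V_l-\hat V_l\|_\infty\le\sqrt\tau$. The two output states therefore differ by at most $2\sqrt\tau$ in trace norm. Dephase the record and average over $l$. ∎

**The potential.** For $1\le m\le k$, $u>0$ and a Hermitian operator $Y$ on $A_1\cdots A_m$, put $\tilde Y=(\mathcal N^{\otimes(m-1)}\otimes\mathrm{id})(Y)$ and
$$\omega_{m,u}(Y)=\big(\mathcal E_{A_m}\tilde Y,\ \mathcal E_{A_m}\tilde Y+\tilde Y/u\big).$$
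This map is linear and sends states to positive definite pairs. For a permutation invariant state $\rho$ with $m$-body marginals $\rho^{(m)}$, define
$$X_a^{(m)}=\operatorname{Tr}_{A_{m+1}}\big[T_a^{(m+1)}\rho^{(m+1)}\big],$$
$$\Phi_{m,u}(\rho)=F\big(\omega_{m,u}(\rho^{(m)})\big),\qquad g_{m,u}(\rho)=\sum_aH_{\omega_{m,u}(\rho^{(m)})}\big[\omega_{m,u}(X_a^{(m)})\big],$$
and set $g_{0,u}=0$.

The pair $(\alpha,\beta)=\omega_{m,u}(\rho^{(m)})$ has $\alpha\le\beta$, $\operatorname{Tr}\alpha=d$ and $\operatorname{Tr}\beta=d+1/u$. Monotonicity of relative entropy under the trace and operator monotonicity of the logarithm give
$$\frac1u-d\log\Big(1+\frac1{du}\Big)\le\Phi_{m,u}(\rho)\le\frac1u.\tag{7}$$

Let $I_m(\rho)$ be the conditional mutual information $I(A_m:A_{m+1}\,|\,A_1\cdots A_{m-1})$ in the state $\mathcal N^{\otimes(m+1)}(\rho^{(m+1)})$. The next two lemmas show that $g_{m,u}$ controls $I_m$ and drives the potential upwards. In this subsection, constants in $O(\cdot)$ may depend on $N,k,d,\eta$, but never on $\rho$ or $n$.

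**Lemma 4.4.** *For $U\ge v$,*
$$I_m(\rho)\le2\int_v^Ug_{m,u}(\rho)\frac{du}u+O(1/U).$$

*Proof.* Write $A=A_m$, $B=A_{m+1}$ and $R=A_1\cdots A_{m-1}$. Let $\gamma$ be $\rho^{(m+1)}$ with $\mathcal N$ applied to each system of $R$. Let $C(u,u')$ be $I(A:B|R)$ evaluated on the unnormalized operator
$$(\mathrm{id}+u\mathcal E_A)(\mathrm{id}+u'\mathcal E_B)\gamma,$$
using the entropy $S(Y)=-\operatorname{Tr}Y\log Y$. Permutation invariance gives $C(u,u')=C(u',u)$. Homogeneity gives $C(v,v)=(1+\eta)^2I_m(\rho)\ge I_m(\rho)$.

For $\gamma'\ge0$ with $\alpha=\mathcal E_A\gamma'>0$, direct differentiation gives
$$\frac{\partial}{\partial u}\Big[S\big(\operatorname{Tr}_A(\gamma'+u\alpha)\big)-S(\gamma'+u\alpha)\Big]=-F(\alpha,\alpha+\gamma'/u)+\Big(\frac1u+d\log\frac u{1+du}\Big)\operatorname{Tr}\gamma'.$$
Apply this to $\gamma'=(\mathrm{id}+u'\mathcal E_B)\gamma$ and to its partial trace over $B$, and subtract. The trace terms cancel, leaving
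$$-\partial_uC(u,u')=F(\omega)-F(\operatorname{Tr}_B\omega),\qquad\omega=(\mathrm{id}+u'\mathcal E_B)\big(\mathcal E_A\gamma,\ \mathcal E_A\gamma+\gamma/u\big).$$
By (4), this is at most $g_{m,u}(\rho)/u'$. Integrating along the diagonal and using the symmetry of $C$, we get
$$C(v,v)\le C(U,U)+2\int_v^Ug_{m,u}(\rho)\frac{du}u.$$

It remains to bound $C(U,U)$. Let $f(x,x')$ be $I(A:B|R)$ for the state obtained from $\gamma$ by applying $x\,\mathrm{id}+(1-x)\mathcal E/d$ to $A$ and the same map with $x'$ to $B$. The marginal $\gamma^R$ is bounded below uniformly in $\rho$. So this state is positive definite on a fixed neighbourhood of $(0,0)$, including negative arguments.

On a smaller such neighbourhood, $f$ is smooth with uniformly bounded third derivatives. It is nonnegative by strong subadditivity and vanishes on both axes. At the origin its gradient therefore vanishes, and its Hessian is positive semidefinite with zero diagonal, hence zero. Thus $f(x,x)=O(|x|^3)$. Taking $x=1/(1+dU)$ gives $C(U,U)=f(x,x)/x^2=O(1/U)$. ∎

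**Lemma 4.5.** *Let $\rho'$ be the random state after one step of the ideal process, started from a permutation invariant $\rho$. For $u\in[v,U]$,*
$$\sum_{m=1}^k\big(\mathbb E\,\Phi_{m,u}(\rho')-\Phi_{m,u}(\rho)\big)\ge\frac{\theta^2}{d^2}\Big(\frac{N^2}4\sum_{m=1}^kg_{m,u}(\rho)-\frac{38kd}u\Big)-O_U(\theta^3),$$
*where the constant in $O_U$ may also depend on $U$.*

*Proof.* Fix $m$ and $u$. Write $\omega=(\alpha,\beta)=\omega_{m,u}(\rho^{(m)})$, $\mathsf H[Y]=H_\omega[\omega_{m,u}(Y)]$ and $j_a=\sum_{i\le m}T_a^{(i)}$. Expanding the Kraus operators gives
$$2d^2\operatorname{Tr}_{A_{m+1}\cdots A_N}\big[\hat K_{a,\pm}\rho\hat K_{a,\pm}\big]=\rho^{(m)}\pm\theta\Big(\{j_a,\rho^{(m)}\}+2(N-m)X_a^{(m)}\Big)-\frac{\theta^2}2\big[j_a,[j_a,\rho^{(m)}]\big]+O(\theta^3).$$
By homogeneity, $\mathbb E\,\Phi_{m,u}(\rho')$ is the uniform average over $(a,\pm)$ of $F\circ\omega_{m,u}$ evaluated at these operators.

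The function $F\circ\omega_{m,u}$ is invariant under conjugation by $e^{ixj_a}$. So its derivative in the direction $-\frac12[j_a,[j_a,\rho^{(m)}]]$ equals $-\mathsf H[i[j_a,\rho^{(m)}]]$. Taylor's theorem, whose remainder is uniform by compactness, now gives
$$\mathbb E\,\Phi_{m,u}(\rho')-\Phi_{m,u}(\rho)=\frac{\theta^2}{d^2}\,b_m+O_U(\theta^3),$$
$$b_m=\sum_a\Big(\mathsf H\big[\{j_a,\rho^{(m)}\}+2(N-m)X_a^{(m)}\big]-\mathsf H\big[i[j_a,\rho^{(m)}]\big]\Big).$$
Define the disturbance at site $t\le m$ by
$$z_t=\sum_a\Big(\mathsf H\big[\{T_a^{(t)},\rho^{(m)}\}\big]+\mathsf H\big[i[T_a^{(t)},\rho^{(m)}]\big]\Big).$$
The inequality $\mathsf H[X+Y]\ge\frac12\mathsf H[Y]-\mathsf H[X]$ and Cauchy–Schwarz give
$$b_m\ge2(N-m)^2g_{m,u}-2z_m-2(m-1)\sum_{t<m}z_t.\tag{8}$$

*Sites $t<m$.* Apply (5) with $B=A_t$, taking for $\chi$ the pair $\omega_{m,u}(\rho^{(m)})$ with the noise on $A_t$ omitted. By permutation invariance, after relabelling sites we have $\nu=\omega_{m-1,u}(\rho^{(m-1)})$ and $\chi_a=\omega_{m-1,u}(X_a^{(m-1)})$. The normalization of $\mathcal N$ contributes a factor $1/(1+\eta)\le1$. Hence
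$$z_t\le49g_{m-1,u}/v^2.$$

*Site $m$.* Let $\gamma=\widetilde{\rho^{(m)}}$ and $B=A_m$, so that $\alpha=\mathcal E_B\gamma$ and $\beta=\alpha+\gamma/u$. The map $\omega_{m,u}$ sends the commutator to $i[T_a,\omega]$. Let $\mathcal T_\beta$ be the derivative of the logarithm at $\beta$, which is a positive map with $\mathcal T_\beta(\beta)=I$. By Lemma 4.1(a),
$$\sum_aH_\omega\big[i[T_a,\omega]\big]=-F'_\omega\Big[\Big(0,\frac{\alpha-d\gamma}u\Big)\Big]=\frac1u\operatorname{Tr}\big[\alpha\,\mathcal T_\beta(\alpha-d\gamma)\big]\le\frac du,$$
because $\alpha-d\gamma$ is traceless and at most $\beta$.

The anticommutator is sent to $\{T_a,\omega\}+2\xi_a$, where $\xi_a=(\mathcal Y_a(\gamma),\mathcal Y_a(\gamma))$ and so $\Delta_{\xi_a}=0$. By Lemma 4.1(b) and $\alpha\le\beta$, Lemma 4.1(c) applies with $\kappa=2d$. Taking $W=Z_\omega$ and using (1), (3) and (7), we obtain
$$\sum_aH_\omega[\xi_a]\le2dF(\omega)\le2d/u.$$
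Together with Lemma 4.1(a), this gives $z_m\le(1+2+16)d/u=19d/u$.

By (6), $2(N-m)^2\ge N^2/2$ and $98k^2/v^2\le N^2/4$. So (8) becomes
$$b_m\ge\frac{N^2}2g_{m,u}-\frac{N^2}4g_{m-1,u}-\frac{38d}u.$$
Summing over $m$ proves the lemma. ∎

*Proof of Theorem 2.2.* Apply Lemma 4.5 at each of the first $n$ steps of the ideal process, take expectations and sum. The left side telescopes and is bounded by (7). Since $n\theta^2/d^2=\tau/d$ and $l$ is uniform,
$$\sum_w\hat p_w\sum_{m=1}^kg_{m,u}(\hat\rho_w)\le\frac{4k}{N^2}\Big(\frac{38d}u+\frac{d^2}\tau\log\Big(1+\frac1{du}\Big)\Big)+O_U(\theta).$$
We insert this into Lemma 4.4 and use
$$\int_v^\infty\log\Big(1+\frac1{du}\Big)\frac{du}u=\int_\eta^\infty\log\Big(1+\frac1x\Big)\frac{dx}x\le1+\int_\eta^1\log\frac2x\,\frac{dx}x\le\ell^2.$$
Choose first $U$ and then $n$ large enough. Since $\tau\le\eta$ and $\ell\ge1$,
$$\sum_w\hat p_w\sum_{m=1}^kI_m(\hat\rho_w)\le\frac{8kd^2}{N^2}\Big(\frac{38}\eta+\frac{\ell^2}\tau\Big)+O(1/U)+O_U(\theta)\le\frac{313\,kd^2\ell^2}{\tau N^2}.$$

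Let $\sigma_w=\mathcal N(\hat\rho_w^{A_1})$ and $\zeta_w=\mathcal N^{\otimes(k+1)}(\hat\rho_w^{A_1\cdots A_kA_N})$. The chain rule and permutation invariance give
$$D\big(\zeta_w\,\big\|\,\sigma_w^{\otimes(k+1)}\big)=\sum_{m=1}^k(k+1-m)\,I_m(\hat\rho_w).$$
By the inequalities of Pinsker and Jensen,
$$\sum_w\hat p_w\big\|\zeta_w-\sigma_w^{\otimes(k+1)}\big\|_1\le\frac{26kd\ell}{N\sqrt\tau}=2\sqrt\tau.$$
Combining this with Lemma 4.3,
$$\sum_w\Big\|p_w\,\mathcal N^{\otimes(k+1)}\big(\rho_w^{A_1\cdots A_kA_N}\big)-\hat p_w\,\sigma_w^{\otimes(k+1)}\Big\|_1\le4\sqrt\tau.$$
Taking traces shows $\sum_w|p_w-\hat p_w|\le4\sqrt\tau$. Replacing $\hat p_w$ by $p_w$ therefore gives the bound $8\sqrt\tau\le30\sqrt{kd\ell/N}$. ∎

### 4.3 General algorithms in the non-i.i.d. setting

For large $k$ we use tomography. The following lemma adapts known arguments [4, 12–14], and we include the proof for completeness.

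**Lemma 4.6.** *There is a measurement on $A_1\cdots A_{N-1}$ whose outcome is a state $\sigma$ and which satisfies $\mathbb E\|\rho^{A_N}_\sigma-\sigma\|_1\le2d/\sqrt N$ for all permutation invariant $\rho$.*

*Proof.* The state $\rho$ has a purification $\Psi$ in $\mathrm{Sym}^N(A\otimes B)$ with $B\cong\mathbb C^d$ [4]. Let $n=N-1$ and $D_n=\dim\mathrm{Sym}^n(A\otimes B)$. Measure the first $n$ copies of $A\otimes B$ with the POVM $D_n|\psi\rangle\langle\psi|^{\otimes n}d\psi$, where $d\psi$ is Haar measure. The conditional state $\Psi_\psi$ of the last copy satisfies
$$\mathbb E\langle\psi|\Psi_\psi|\psi\rangle=\frac{D_n}{D_{n+1}}=\frac N{N+d^2-1}.$$
Keep only $\sigma=\operatorname{Tr}_B|\psi\rangle\langle\psi|$. The stated bound follows from the Fuchs–van de Graaf inequality, contractivity of the partial trace, and convexity.

It remains to implement this coarse-grained POVM without the systems $B$. Its elements commute with $U_B^{\otimes n}$ for all unitaries $U_B$. Schur–Weyl duality gives $\mathrm{Sym}^n(A\otimes B)=\bigoplus_\lambda V_\lambda^A\otimes V_\lambda^B$, so the elements have the form $\bigoplus_\lambda M_\lambda\otimes I$. On $A^{\otimes n}=\bigoplus_\lambda V^A_\lambda\otimes[\lambda]$, the operators $\bigoplus_\lambda M_\lambda\otimes I_{[\lambda]}$ form a POVM with the same action on the symmetric subspace. ∎

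*Proof of Theorem 2.1.* Suppose first that $k\log(11/\varepsilon)>d$. Let $\Gamma$ perform the measurement of Lemma 4.6, return $c=\sigma$ and prepare $\sigma^{\otimes k}$. Then $\rho^{A_N}_{c,p}=\rho^{A_N}_\sigma$. By Markov's inequality and robustness, the error is at most $\delta_{\mathcal A}(k,\varepsilon)+2d/(\varepsilon\sqrt N)$.

Otherwise take $\eta=\varepsilon/4$, so that $\ell\le\log(11/\varepsilon)$. If $N<20kd\ell/\eta$, the claimed bound exceeds one and there is nothing to prove. If $N\ge20kd\ell/\eta$, let $\Gamma$ run Algorithm 1, return $c=w$, and output $A_1\cdots A_k$ after applying $\mathcal N$ to each.

Put $\Delta=30\sqrt{kd\ell/N}$. Let $P$ be the law of $(w,p)$. Let $P^*$ be the law with the same marginal on $w$ and with $p\sim\mathcal A(\sigma_w^{\otimes k})$. Applying $\mathcal A$ inside the norm in Theorem 2.2 gives
$$\sum_{w,p}\big\|P(w,p)\,\mathcal N(\rho_{w,p}^{A_N})-P^*(w,p)\,\sigma_w\big\|_1\le\Delta,$$
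where the sum over $p$ is an integral if necessary. Hence $\|P-P^*\|_1\le\Delta$ and $\mathbb E_P\|\mathcal N(\rho^{A_N}_{w,p})-\sigma_w\|_1\le2\Delta$.

The first inequality shows that $(p,\sigma_w)\in\mathrm{SUCCESS}_\varepsilon$ except with probability $\delta_{\mathcal A}(k,\varepsilon)+\Delta/2$. Since $\mathcal N$ moves states by at most $\varepsilon/2$, the second shows that $\|\rho^{A_N}_{w,p}-\sigma_w\|_1\le\varepsilon$ except with probability $4\Delta/\varepsilon$. By robustness, the total error is at most $\delta_{\mathcal A}(k,\varepsilon)+4.5\Delta/\varepsilon$, as claimed. ∎

### 4.4 Lower bound for black-box reductions

We prove Theorem 2.3 by constructing an input with negative correlations that no i.i.d. state has, and showing that a correct reduction cannot erase them. In this subsection all constants in $O(\cdot)$ are absolute, and $\mathsf S_{xy}$ swaps sites $x$ and $y$.

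Put $h=\lfloor d/4\rfloor$, $D=2h$, $r=\max\{2,\lceil N/h\rceil\}$ and $n=rh\ge N$. We derive a contradiction from
$$r\le\min\{h,\ c_1k\},\tag{9}$$
where $c_1\le1$ is a small absolute constant. This suffices. Indeed, for $K$ large the minimum is at least 2, so the failure of (9) gives $N>h(r-1)\ge\frac h2\min\{h,c_1k\}$.

**Step 1: the inputs.** Choose orthogonal subspaces $\mathcal H_0,\mathcal H_1\subset\mathbb C^d$, each identified with $\mathbb C^D$. Let $\lambda$ be the rectangular Young diagram with $h$ rows and $r$ columns, and let $V\otimes[\lambda]\subset(\mathbb C^D)^{\otimes n}$ be its Schur–Weyl component.

We regard an operator $Y$ on $V\otimes V$ as an operator on $\mathcal H_0^{\otimes n}\otimes\mathcal H_1^{\otimes n}$ by tensoring with the maximally mixed state on $[\lambda]\otimes[\lambda]$. It then lives on two *groups* of $n$ sites and is invariant under permutations within each group. Write $Y_{\mathcal S}$ for its marginal on a set $\mathcal S$ of sites.

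Define $\rho(Y)$ by tossing $N$ independent fair coins and filling $A_i$ with an unused site from the group named by the $i$-th coin. This input is permutation invariant and linear in $Y$. We use two kinds of state $Y$.

*Coherent states.* For a rank-$h$ projector $P$ on $\mathbb C^D$, let $Y_P$ be the pure state on $V$ obtained by rotating the highest weight vector so that all sites are supported in $P$. These states span all operators on $V$, because the tensor product of a highest and a lowest weight vector is cyclic in $V\otimes V^*$. Hence the states $Y_P\otimes Y_{P'}$ span all operators on $V\otimes V$.

*The singlet.* The $SU(D)$ representation $V$ is self-dual, so $V\otimes V$ contains an invariant unit vector. Let $Y^\star$ be its projector. On the $2n$ sites, $Y^\star$ is supported in the component of the rectangle with $2h$ rows and $r$ columns.

The eigenvalues of the Jucys–Murphy element $\sum_{x\ne y}\mathsf S_{xy}$ on a Schur–Weyl component are the contents of the removable boxes [15]. A rectangle has just one such box. So on the support of $Y^\star$, the sum over the group of $y$ equals $r-h$, and the sum over all sites equals $r-2h$. Therefore
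$$Y^\star\sum_{x\text{ not in the group of }y}\mathsf S_{xy}=-h\,Y^\star.\tag{10}$$
In particular, a swap between the two groups has expectation $-1/r$.

Similarly, in $Y_P$ a swap of two sites has expectation $f=(r-h)/(n-1)$. Since $2\le r\le h$, we have $|f|\le1/2$. The two-site marginal of $Y_P$ is supported in $P\otimes P$ and invariant under $U\otimes U$ for unitaries $U$ on the range of $P$. With $\Pi_\pm=(I\pm\mathsf S)/2$, it follows that
$$\frac{P\otimes P}{h^2}=\Big(\frac{1+1/h}{1+f}\,\Pi_++\frac{1-1/h}{1-f}\,\Pi_-\Big)(Y_P)_{\{1,2\}}.\tag{11}$$

**Step 2: two consequences of correctness.** Let $\bar\Gamma$ be obtained from $\Gamma$ as follows. Apply a Haar random element of $U(\mathcal H_0)\times U(\mathcal H_1)$ to every input system and its inverse to every output system, discard $c$, and permute the outputs uniformly at random. Then $Y\mapsto\bar\Gamma(\rho(Y))$ is covariant under this group.

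First, for every $0\le E\le I$ on $k$ systems and every input $\rho$,
$$\operatorname{Tr}[E\,\bar\Gamma(\rho)]\le\sup_\sigma\operatorname{Tr}[E\sigma^{\otimes k}]+\delta_0.\tag{12}$$
To see this for $\Gamma$, use the robust task in which prediction 0 is always correct and prediction 1 never is, and let $\mathcal A$ output 1 with effect $E$. The supremum is unchanged when $E$ is conjugated by $U^{\otimes k}$ or by a permutation, so the bound passes to $\bar\Gamma$.

Second, consider the input $\rho(Y_P\otimes Y_{P'})$, with $P$ acting in $\mathcal H_0$ and $P'$ in $\mathcal H_1$. The state of $A_1\cdots A_{N-1}$ does not depend on the last coin. So every conditional state of $A_N$ gives probability exactly $1/2$ to each of $P$ and $P'$.

Take the robust task of estimating both probabilities to within $\varepsilon+1/100$, and let $\mathcal A$ return the empirical frequencies. For $K$ large its error is at most $1/50$. If $\delta_0\le1/50$, then on the output of $\Gamma$ both frequencies are at least $0.47$ with probability at least $0.96$. This holds for all $P,P'$, and hence also for $\bar\Gamma$. So the first two outputs of $\bar\Gamma$ are found in $P$ and $P'$ respectively with probability at least
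$$0.96\cdot0.47^2>0.21.\tag{13}$$

**Step 3: the output marginals.** For $i,j\in\{1,2\}$, let $\Omega_{ij}(Y)$ be the marginal of $\bar\Gamma(\rho(Y))$ on $i+j$ outputs, compressed to $\mathcal H_0^{\otimes i}\otimes\mathcal H_1^{\otimes j}$. Label these outputs by $i$ sites of the first group and $j$ sites of the second. We claim that
$$\Omega_{ij}(Y)=\sum_{\pi,\mathcal S}c_{\pi,\mathcal S}\ \pi\cdot\big(Y_{\mathcal S}\otimes(I/D)^{\otimes\mathcal S^c}\big),\qquad c_{\pi,\mathcal S}=O(1).\tag{14}$$
Here $\mathcal S$ ranges over subsets of the $i+j$ sites, $\pi$ ranges over their group-preserving permutations, and the coefficients do not depend on $Y$.

By covariance and the spanning property, it suffices to prove (14) for one state $Y_P\otimes Y_{P'}$. Write $P_+=P$ and $P_-=I-P$, and likewise for $P'$. The operator $\Omega_{ij}$ is invariant under all unitaries of $\mathcal H_0$ and $\mathcal H_1$ that commute with $P$ and $P'$.

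On one site of a group, the invariant operators have the orthonormal basis $P_\pm/\sqrt h$. On two sites, by Schur–Weyl duality, they are spanned by $\mathsf S^e(P_x\otimes P_y)/h$ with $e\in\{0,1\}$ and $x,y\in\{\pm\}$. The Gram matrix of these eight operators has unit diagonal and at most one other nonzero entry per row, equal to $1/h$. Its inverse is therefore bounded.

Since $\|\Omega_{ij}\|_1\le1$, its inner products with tensor products of these basis elements are at most $h^{-(i+j)/2}$ in modulus. So $\Omega_{ij}$ is a combination, with $O(1)$ coefficients, of terms $\pi$ times a tensor product of factors $P_\pm/h$ and $P'_\pm/h$. Substitute $P_-/h=2I/D-P/h$. Then use that $P/h$ is the one-site marginal of $Y_P$, together with (11). This proves (14).

**Step 4: a witness and its mean.** Let $W$ be the operator on $\mathbb C^d\otimes\mathbb C^d$ that acts as the swap on $\mathcal H_0\otimes\mathcal H_1\cong\mathbb C^D\otimes\mathbb C^D$ and as zero on the orthogonal complement. Let
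$$\mathsf W=\frac1{k(k-1)}\sum_{a\ne b}W_{ab},$$
and write $\mathbb E_\star,\mathbb P_\star$ for its statistics in the state $\bar\Gamma(\rho(Y^\star))$.

On coherent states, $\Omega_{11}=\sum_{x,y}q_{xy}\,P_x\otimes P'_y/h^2$ with $q_{xy}\ge0$. By (13), $q_{++}\ge0.21$. Also $\sum q_{xy}\le k/(4(k-1))\le0.26$ for $k\ge26$. Thus $q_{+-}+q_{-+}\le0.05$.

We have $P_x/h=I/D+x(P/h-I/D)$, and the one-site marginals of $Y^\star$ are $I/D$. Extending linearly from coherent states gives
$$\Omega_{11}(Y^\star)=\sum_{x,y}q_{xy}\Big(\frac I{D^2}+xy\Big(Y^\star_{\mathrm{cross}}-\frac I{D^2}\Big)\Big),$$
where $Y^\star_{\mathrm{cross}}$ is the marginal on one site of each group. By (10) and $D\ge2r$,
$$\mathbb E_\star\mathsf W=\sum_{x,y}q_{xy}\Big(\frac{1-xy}D-\frac{xy}r\Big)\le\frac{0.1}D-\frac{0.16}r\le-\frac1{10r}.\tag{15}$$

**Step 5: the second moment.** For a permutation $\gamma$ of a set containing at most two sites from each group, put
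$$\langle\gamma\rangle=\operatorname{Tr}\big[\gamma\,\big(Y^\star_{\mathcal S}\otimes(I/D)^{\otimes\mathcal S^c}\big)\big],$$
where $\mathcal S$ is any fixed subset of the sites. Suppose $\gamma(x)=y$ with $x,y$ in different groups. We claim that
$$|\langle\gamma\rangle|\le\frac2r|\langle\gamma'\rangle|+\frac2{r^2},\tag{16}$$
where $\gamma'$ is obtained by deleting one of $x,y$ from its cycle.

If $x$ or $y$ is outside $\mathcal S$, tracing it out gives $\langle\gamma\rangle=\langle\gamma'\rangle/D$. Otherwise write $\gamma=\mathsf S_{xy}\gamma'$, where $\gamma'$ fixes $x$, and regard the sites in $\mathcal S^c$ as additional to the $2n$ sites of $Y^\star$. By (10),
$$\sum_{x'}\langle\mathsf S_{x'y}\gamma'\rangle=-h\langle\gamma'\rangle,$$
where $x'$ runs over the $n$ sites in the group of $x$. By symmetry, at least $n-1$ of these terms equal $\langle\gamma\rangle$, and the remaining one has modulus at most 1. So $(n-1)|\langle\gamma\rangle|\le h|\langle\gamma'\rangle|+1$. This gives (16), since $n=rh\ge r^2$.

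Consequently $\langle\gamma\rangle=O(1/r)$ whenever $\gamma$ does not preserve the groups. If $\gamma$ exchanges a pair of sites in one group with a pair in the other, then $\gamma'$ still does not preserve the groups, and so $\langle\gamma\rangle=O(1/r^2)$. Both properties of $\gamma$ survive multiplication by a group-preserving $\pi$. Hence (14) gives
$$\mathbb E_\star W_{12}W_{34}=O(1/r^2),\qquad \mathbb E_\star W_{12}W_{13}=O(1/r),\qquad\mathbb E_\star W_{21}W_{31}=O(1/r).$$
A product in which one site occurs both as a first and as a second index vanishes, and $\|W\|_\infty\le1$. Since $r\le k$,
$$\mathbb E_\star\mathsf W^2=O\Big(\frac1{r^2}+\frac1{kr}+\frac1{k^2}\Big)=O(1/r^2).$$
Let $t=1/(20r)$. By (15) and Cauchy–Schwarz,
$$2t\le-\mathbb E_\star\mathsf W\le t+\sqrt{\mathbb E_\star\mathsf W^2\cdot\mathbb P_\star[\mathsf W\le-t]}.$$
Thus $\mathbb P_\star[\mathsf W\le-t]\ge c_2$ for an absolute constant $c_2>0$ that does not depend on $c_1$ or $\delta_0$.

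**Step 6: i.i.d. states.** Let $\sigma_0,\sigma_1$ be the compressions of a state $\sigma$ to $\mathcal H_0,\mathcal H_1$. In $\sigma^{\otimes k}$, the witness has mean $\mu=\operatorname{Tr}\sigma_0\sigma_1\ge0$. The same expansion of $\mathsf W^2$ bounds its variance by
$$\frac{\operatorname{Tr}\sigma_0\sigma_1^2+\operatorname{Tr}\sigma_0^2\sigma_1}k+\frac1{k(k-1)}\le\frac{2\mu}k+\frac2{k^2}.$$
By Chebyshev's inequality and (9),
$$\mathbb P_{\sigma^{\otimes k}}[\mathsf W\le-t]\le\frac{2\mu/k+2/k^2}{(\mu+t)^2}\le10c_1+800c_1^2.$$
Take $\delta_0=\min\{1/50,c_2/3\}$, and take $c_1$ so small that the last expression is at most $c_2/3$. Then the spectral projector $E=\mathbf 1[\mathsf W\le-t]$ violates (12). This proves Theorem 2.3. ∎

### 4.5 Purity and leading eigenvalues

*Proof of Proposition 2.4.* Purity estimation is robust, since
$$|\operatorname{Tr}\sigma^2-\operatorname{Tr}\xi^2|=|\operatorname{Tr}(\sigma-\xi)(\sigma+\xi-I)|\le\|\sigma-\xi\|_1.$$
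Swap tests solve it with $O(1/\varepsilon^2)$ i.i.d. copies. So Theorem 2.1 gives the upper bound in (a).

For the lower bounds, suppose $N\le rd/4$ and let $n=N-1$. Draw $\psi$ from Haar measure on $\mathbb C^d\otimes\mathbb C^r$, let $\sigma$ be its marginal on $\mathbb C^d$, and let $\rho=\mathbb E\,\sigma^{\otimes N}$. The state $\mathbb E|\psi\rangle\langle\psi|^{\otimes N}$ is proportional to $\Pi\big(I+\sum_{i\le n}\mathsf S_{iN}\big)\Pi$, where $\Pi$ projects onto the symmetric subspace of the first $n$ copies.

Given any outcome of a measurement on those copies, the last copy is therefore in a state $(I+n\gamma)/(dr+n)$ for some state $\gamma$. After tracing out $\mathbb C^r$, its $r$ largest eigenvalues sum to at most
$$\frac{r^2+n}{dr+n}<\frac12.$$
So on input $\rho$, every prediction $p\ge3/4$ is wrong.

Each $\sigma$, however, has rank at most $r$. A correct algorithm must predict $p\ge3/4$ with probability at least $2/3$ on every $\sigma^{\otimes N}$, and by linearity it does so on $\rho$ as well. This contradiction proves (b). Purity is at most the largest eigenvalue and equals one on pure states, so the case $r=1$ also proves the lower bound in (a). ∎
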